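# ON THE DETACHMENT OF THE FREE BOUNDARY FROM THE SUPPORT OF THE CONTROL IN A SEMILINEAR EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonnegative solutions of $-Ly+y^q=u$, $0<q<1$, when the control $u$ vanishes on the $C^2$ boundary $\Gamma$ of its support like a positive Lipschitz coefficient times the critical power of the distance. The free boundary can then coincide with $\Gamma$ in one region and leave it in another, and we ask how it leaves. At a point $x_0\in\Gamma$ where $y$ vanishes and its null set does not have density zero, the blow-up is one of two explicit profiles. The first forces the two boundaries to coincide nearby. For the second, if the coefficient is below an explicit critical value, their separation is $(\zeta\cdot(x-x_0))_+^m+o(|x-x_0|^m)$ for some tangent vector $\zeta$. The exponent $m$ is an explicit function of the coefficient, and every $m\in(1,\infty)$ occurs with $\zeta\ne0$. At the critical value the contact is of infinite order. In directions where the coefficient grows linearly, we find the exact exponential rate, which involves one of two explicit constants.

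*Key words and phrases.* Semilinear equations, free boundary, non-diffusion of the support, blow-up.

## 1. Introduction

We consider the state equation
$$-Ly+y^q=u\quad\text{in }\Omega\subset\mathbb R^N,\qquad Ly=\sum a_{ij}\partial_{ij}y+\sum b_i\partial_iy,\tag{1}$$
where $N\ge2$ and $0<q<1$. The matrix $\mathbf a=(a_{ij})$ is symmetric, uniformly elliptic and of class $C^1$, and $b_i\in L^\infty$. The control $u\geq 0$ is bounded, and the state $y\ge0$ belongs to $W^{2,p}_{\rm loc}$ for all $p<\infty$. We write $S(y)=\{y>0\}$, $N(y)=\{y=0\}$, $\mathcal F=\partial S(y)\cap\Omega$, and
$$\beta=\frac2{1-q},\qquad\gamma=\beta q=\beta-2 .$$

Díaz, Mingazzini and Ramos [9] minimize a cost which depends on $S(y)$. Their admissible controls grow away from $\Gamma=\partial S(u)$ at least like a large multiple of $\operatorname{dist}(x,\Gamma)^\gamma$, and this pushes $\mathcal F$ off $\Gamma$. With a small multiple, the opposite can happen: $S(y)=S(u)$ (see [8, 3]). In several dimensions one control can produce both behaviors, on different parts of $\Gamma$. Our question is: *what is the shape of the free boundary at the place where it leaves the support of the control?*

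Fix $x_0\in\Gamma\cap\Omega$. We assume throughout that, near $x_0$, $\Gamma$ is a $C^2$ hypersurface and
$$u=g\,d_+^{\gamma},\qquad g>0\text{ Lipschitz},\tag{2}$$
where $d$ is the signed distance to $\Gamma$, positive in $S(u)$. We set
$$c=g\,(\mathbf a\nabla d\cdot\nabla d)^{\gamma/2},\qquad \hat d=(\mathbf a\nabla d\cdot\nabla d)(x_0)^{-1/2}\,d .$$

The function $Kt^\beta$ solves $-Y''+Y^q=ct^\gamma$ on $t>0$ exactly when
$$K^q-\beta(\beta-1)K=c.\tag{3}$$
The left side has its maximum $c_*=(1-q)K_*^q$ at $K_*=\big(q/(\beta(\beta-1))\big)^{1/(1-q)}$. For $0<c\le c_*$ there are roots $K_-\le K_*\le K_+$, which coincide only if $c=c_*$. Define $\alpha>1$, $\sigma$ and $m$ by
$$\alpha(\alpha-1)=qK_+^{q-1},\qquad\sigma=\beta-\alpha,\qquad m=1/\sigma.\tag{4}$$
Since $q\beta(\beta-1)=(\beta-1)(\beta-2)$, as $c$ increases from $0$ to $c_*$ the number $\alpha$ increases from $\beta-1$ to $\beta$, and $m$ from $1$ to $\infty$. Below, these numbers are computed for $c=c(x_0)$.

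**Theorem 1.1.** *Assume (2) and $y(x_0)=0$. Then $c(x_0)\le c_*$, and exactly one of the following holds.*

1. *$c(x_0)<c_*$ and $y=K_-\hat d_+^{\,\beta}+o(|x-x_0|^\beta)$. In this case $\mathcal F=\Gamma$ near $x_0$.*
2. *$y=K_+\hat d_+^{\,\beta}+o(|x-x_0|^\beta)$.*
3. *$N(y)\cap B_r(x_0)\subset\{|d|\le o(r)\}$ as $r\to0$. In particular $N(y)$ has density zero at $x_0$.*

We speak of points of type 1, 2 and 3. Detachment can start only at points of type 2 or 3. Type 3 is impossible if $L=\Delta$, $S(u)$ is convex and $y$ has compact support in $\Omega$ (Remark 1). Near a point of type 2, every line parallel to the normal at $x_0$ meets $\mathcal F$, and the next two results say where.

**Theorem 1.2.** *Let $x_0$ be of type 2 with $c(x_0)<c_*$. There is a vector $\zeta$, tangent to $\Gamma$ at $x_0$, such that*
$$\operatorname{dist}(x,\Gamma)=\big(\zeta\cdot(x-x_0)\big)_+^m+o(|x-x_0|^m)\qquad\text{as }x\to x_0,\ x\in\mathcal F.\tag{5}$$
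*Moreover, for each $\delta>0$, $\mathcal F$ and $\Gamma$ coincide near $x_0$ in the cone $\{\zeta\cdot(x-x_0)<-\delta|x-x_0|\}$.*

**Theorem 1.3.** *Let $x_0$ be of type 2 with $c(x_0)=c_*$. Then there is $C>0$ such that*
$$\operatorname{dist}(x,\Gamma)\le\exp\big(-C^{-1}|x-x_0|^{-1/2}\big)\qquad\text{for }x\in\mathcal F\text{ near }x_0 .$$
*Furthermore, there is $\Lambda\in\{\Lambda_q,\Lambda_q/2\}$, where*
$$\Lambda_q=\pi\,\frac{3+q}{1+q}\sqrt{\frac q2},$$
*such that for each $\delta>0$, as $x\to x_0$ in $\mathcal F\cap\{c(x)-c_*\ge\delta|x-x_0|\}$,*
$$\operatorname{dist}(x,\Gamma)=\exp\Big(-\frac{\Lambda+o(1)}{\sqrt{c(x)/c_*-1}}\Big).\tag{6}$$

Example 1 shows that, for every $q$ and $N$, each $m\in(1,\infty)$ occurs with $\zeta\neq0$ for the Dirichlet problem of [9] with $L=\Delta$ and $S(u)$ a ball. So the order of contact depends on the *size* of the control, and not only on its order of vanishing. In particular, no exponent $\theta>0$ depending only on $q$ and $N$ makes all these free boundaries of class $C^{1,\theta}$. Example 2 realizes (6) with $\Lambda=\Lambda_q$. We do not study the points of type 3, the next term when $\zeta=0$, or the smoothness of $\mathcal F$ away from $x_0$.

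Sufficient conditions for non-diffusion and for strict propagation of the support are given in [8, 2, 3, 9]. They rest on power-like barriers, and we do not claim the computation (3) as new. To our knowledge, the transition between the two regimes has not been described.

Away from the source, (1) is the equation of Alt and Phillips [1]; see [6] for recent results on its blow-ups. The closest results that we know concern other problems. Chang-Lara and Savin [7] prove that the Bernoulli free boundary leaves a rigid wall with the universal regularity $C^{1,1/2}$. Yeressian [15] studies a planar obstacle problem whose force degenerates on a line. In our setting there is no wall, and retention is caused by the equation alone.

We borrow several ideas. The monotonicity formula is that of Weiss [14]. The convexity argument adapts that of Caffarelli [5] and Bonorino [4] to the presence of a source. The passage from a Jacobi field to a one-parameter family of profiles is modeled on work on minimal cones [11, 13]. Exponential laws produced by the merging of two scale-invariant solutions are familiar in physics [12].

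## 2. On the contact points

Comparison principles, Harnack's inequality, $W^{2,p}$ estimates and the Alexandrov–Bakelman–Pucci (ABP) estimate are used as in [10, Chapter 9]. We write $\|\cdot\|$ for the norm of $L^\infty(B_1)$.

Taking $d$ as last coordinate preserves our assumptions. After a further linear change, we may suppose that $x_0=0$, $\Gamma=\{x_N=0\}$, $\mathbf a(0)=I$ and $\hat d=x_N$. It suffices to prove the theorems in these coordinates $x=(x',x_N)$.

For $\bar x\in\Gamma$, let $T_{\bar x}=I+O(|\bar x|)$ be the upper triangular matrix with positive diagonal such that $T_{\bar x}T_{\bar x}^t=\mathbf a(\bar x)$. Set
$$y_{\bar x,s}(x)=s^{-\beta}y(\bar x+sT_{\bar x}x).$$
On bounded sets, $Y=y_{\bar x,s}$ solves an equation whose coefficients differ by $O(s)$ from those of
$$-\Delta Y+Y^q=c\,(x_N)_+^\gamma\tag{7}$$
with $c=c(\bar x)$. If $Y$ is bounded in a ball, the $W^{2,p}$ estimates give, in any smaller ball,
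$$\Delta Y=Y^q-c(\bar x)(x_N)_+^\gamma+E,\qquad\|E\|_{L^{2N}}\le Cs.\tag{8}$$
Hence, as $s\to0$, locally bounded rescalings converge in $C^1_{\rm loc}$, along subsequences, to solutions of (7). Solutions of (7) are always understood to be nonnegative. We put $\phi=(x_N)_+^\beta$ and $P_\pm=K_\pm\phi$.

**Lemma 2.1.** *The following hold near $0$. Parts (a)–(c) also apply to solutions of (7), with (a) and (b) valid globally for entire solutions.*

(a) *$y\ge C^{-1}\phi$.*

(b) *If $B_R(p)\subset\{x_N<0\}$ and $y\le C^{-1}R^\beta$ in $B_R(p)$, then $y=0$ in $B_{R/2}(p)$.*

(c) *If $y(0)=0$, then $y\le C|x|^\beta$.*

(d) *Given $c_1<c_*$, there is $\varepsilon_1>0$ with the following property. If $c(\bar x)\le c_1$, $s\le\varepsilon_1$ and $y_{\bar x,s}\le K_*\phi+\varepsilon_1$ in $B_1$, then $y_{\bar x,s}=0$ in $B_{1/4}\cap\{x_N\le0\}$.*

*Proof.* For small $\varkappa>0$ and $p_N=t>0$, the function $\varkappa t^\gamma(t^2/4-|x-p|^2)$ is a subsolution in $B_{t/2}(p)$. This gives (a). The supersolutions $\varkappa|x-\tilde p|^\beta$, $\tilde p\in B_{R/2}(p)$, give (b).

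For (c), put $M(s)=s^{-\beta}\sup_{B_s}y$. Harnack's inequality gives $M(s)\le C(1+M(2s)^q)$. Since $q<1$, $M$ is bounded.

For (d), take $p\in B_{1/4}$ with $p_N\le0$. Set $\ell=x_N+\delta|x-p|^2$ and $\psi=K_*\ell_+^\beta$. If $\tilde L$ denotes the rescaled operator, then
$$-\tilde L\psi+\psi^q\ge(c_*-C\delta-Cs)\,\ell_+^\gamma .$$
So $\psi$ is a supersolution in $B_{1/2}(p)$ for small $\delta$ and $s$. On $\partial B_{1/2}(p)$ we have $\psi\ge K_*\phi+K_*(\delta/8)^\beta$ where $x_N\ge-\delta/8$. Where $x_N\le-\delta/8$, part (b) gives $y_{\bar x,s}=0$ if $\varepsilon_1$ is small. Thus $y_{\bar x,s}(p)\le\psi(p)=0$. ∎

Suppose $y(0)=0$, and define Weiss' functional, with $c=c(0)$, by
$$\mathcal E(Y)=\int_{B_1}\Big(\tfrac12|\nabla Y|^2+\tfrac{Y^{q+1}}{q+1}-c(x_N)_+^\gamma Y\Big)-\frac\beta2\int_{\partial B_1}Y^2 .$$
For $Y=y_{0,s}$, an integration by parts gives
$$s\frac d{ds}\mathcal E(Y)=\int_{\partial B_1}(x\cdot\nabla Y-\beta Y)^2-\int_{B_1}E\,(x\cdot\nabla Y-\beta Y).\tag{9}$$
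The last integral is $O(s)$ by Lemma 2.1(c) and (8). Hence $\mathcal E(y_{0,s})$ has a finite limit, and every blow-up is a $\beta$-homogeneous solution of (7). For solutions of (7), formula (9) holds with $E=0$.

**Proposition 2.2.** *Let $Y$ be a $\beta$-homogeneous solution of (7) with $c>0$. Then $c\le c_*$, and if $c=c_*$ then $Y=K_*\phi$ in $\{x_N>0\}$. If $Y$ vanishes at some point of $\{x_N<0\}$, then $Y=P_-$ or $Y=P_+$.*

*Proof.* Both $Y$ and $\phi$ are $C^2$ and $\beta$-homogeneous. With $K=Y/\phi$, it follows that
$$0=\int_{\partial B_1}(\phi\Delta Y-Y\Delta\phi)=\int_{\partial B_1\cap\{x_N>0\}}x_N^{\beta+\gamma}\big(K^q-\beta(\beta-1)K-c\big).$$
This proves the first two assertions.

*Step 1: convexity.* Put $U=c\phi/(\beta(\beta-1))$ and $W=Y+U$, so that $\Delta W=Y^q$. We claim that $W$ is convex. Let
$$\omega=\sup\{-W_{ee}(p)/Y(p)^q:\ Y(p)>0,\ |e|=1\}.$$

Given such a point $p$, rescale around it by $r=Y(p)^{1/\beta}$. The new function $\tilde Y=r^{-\beta}Y(p+r\,\cdot)$ has $\tilde Y(0)=1$. Its source is $\tilde u=c(t+x_N)_+^\gamma$, with $t=p_N/r$. Lemma 2.1(a) gives $t\le C$ and $|\Delta\tilde Y|\le C\tilde Y^q$.

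By Harnack's inequality, $M(R)=R^{-\beta}\sup_{B_R}\tilde Y$ satisfies $M(R)\le C(1+M(2R)^q)$ for $R\ge1$. Since $\sup_{R\ge1}M(R)$ is finite, it is bounded independently of $p$. The rescaled functions $\tilde W$ are therefore bounded in $C^{2,q}(B_1)$, and $\omega<\infty$.

Suppose $\omega>0$, and pass to the limit along a maximizing sequence, allowing $t\to-\infty$. For the limit, $f=\tilde W_{ee}+\omega\tilde Y^q$ is nonnegative near $0$, and $f(0)=0$. Differentiating $\Delta\tilde W=\tilde Y^q$ twice and using $\tilde Y_{ee}=\tilde W_{ee}-e_N^2\tilde u$, where $e_N$ is the last component of $e$, we find
$$\Delta f-q\tilde Y^{q-1}f=-q\tilde Y^{q-1}(e_N^2+\omega)\tilde u-q(1-q)\tilde Y^{q-2}\big(\tilde Y_e^2+\omega|\nabla\tilde Y|^2\big).$$
The strong maximum principle gives $f=0$ near $0$. Then $\tilde u=0$ and $\nabla\tilde Y=0$ there, which contradicts $\Delta\tilde Y=\tilde Y^q-\tilde u$.

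So $D^2W\ge0$ in $S(Y)$. The remaining points are minima of $W$, and the claim follows.

*Step 2: symmetry.* Let $Y(-e)=0$ with $e_N>0$. The convex function $W$ vanishes on the ray through $-e$, so $W_e\ge0$ everywhere. From any point of $S(Y)$, the ray in the direction $e$ stays in $S(Y)$ and enters $\{x_N>0\}$. Thus $S(Y)$ is connected.

Put $H=qY^{q-1}-(\beta-1)(\beta+N-3)$, and let $\psi=\pm\partial_iY$ with $i<N$. On $S(Y)\cap\partial B_1$,
$$-\Delta_{\partial B_1}W_e+HW_e=qY^{q-1}U_e\ge0,\qquad-\Delta_{\partial B_1}\psi+H\psi=0 .$$
In particular $W_e>0$ in $S(Y)$. The function $\psi_\varepsilon=(\psi-\varepsilon)_+$ has compact support in $S(Y)\cap\partial B_1$. Test the first equation with $\psi_\varepsilon^2/W_e$ and the second with $\psi_\varepsilon$. This gives
$$\int qY^{q-1}U_e\frac{\psi_\varepsilon^2}{W_e}\le\int\big(|\nabla\psi_\varepsilon|^2+H\psi_\varepsilon^2\big)=-\varepsilon\int H\psi_\varepsilon\le C\varepsilon .$$

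Letting $\varepsilon\to0$, we obtain $\partial_iY=0$ in $\{x_N>0\}$. There $Y=K\phi$, where $K$ solves (3). Finally, $W=0$ on $\{x_N=0\}$ and $W_e\ge0$, so $Y=0$ in $\{x_N<0\}$. ∎

*Proof of Theorem 1.1.* The blow-ups of $y$ at $0$ form a nonempty connected subset of $C(\overline{B_1})$. By Proposition 2.2, $c(0)\le c_*$, and each blow-up is either $P_\pm$ or positive in $\{x_N\ne0\}$. By Lemma 2.1(b), those of the latter kind stay at a fixed distance from $P_\pm$.

Hence either $y_{0,s}$ converges to one of $P_\pm$, or all blow-ups are positive in $\{x_N\neq0\}$. The latter gives type 3. If $y_{0,s}\to P_-\ne P_+$, Lemma 2.1(a), (d) show that $\mathcal F=\Gamma$ near $0$.

In the first two cases, Lemma 2.1(a), (b) give
$$-o(|x|)\le x_N\le0\quad\text{on }\mathcal F,\tag{10}$$
and $N(y)$ has density $1/2$. So the three cases are exclusive. ∎

**Remark 1.** Let $L=\Delta$, let $S(u)$ be convex, and let $y$ have compact support in $\Omega$. Extend $y$ by zero. In any half-space disjoint from $S(u)$, comparison shows that $y$ lies below its reflection. Hence, if $y(x_0)=0$, then $y$ vanishes on the outer normal ray from $x_0$. This excludes type 3.

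From now on $0$ is of type 2, and $P=P_+$. Lemma 2.1(b) has the following consequence, for small $\varepsilon_0$ and for $\bar x=(x',0)$ near $0$:
$$\|y_{\bar x,s}-P\|\le\varepsilon_0\ \text{ for all }s\in[s',s'']\quad\Longrightarrow\quad\mathcal F\cap\big(\{x'\}\times[-s''/2,-s'/2]\big)=\emptyset.\tag{11}$$

## 3. On the detachment below the critical value

The first two lemmas also hold when $c(0)=c_*$. Let
$$V=qP^{q-1}=\alpha(\alpha-1)x_N^{-2}.$$
A *Jacobi field* is a bounded solution of $\Delta v=Vv$ in $B_{1/2}\cap\{x_N>0\}$ which vanishes continuously on $\{x_N=0\}$. We extend it by zero. The functions $(A+\xi\cdot x')(x_N)_+^\alpha$ are examples.

**Lemma 3.1.** *If $v$ is a Jacobi field with $|v|\le1$, there are $A,\xi$ with $|A|+|\xi|\le C$ such that*
$$|v-(A+\xi\cdot x')(x_N)_+^\alpha|\le C|x|^{\alpha+2}.$$

*Proof.* Let $p_N=0$ and let $M$ be large. The function $|x-p|^{\alpha+2}+M(x_N^\alpha-x_N^{\alpha+2})$ is a supersolution of $\Delta v=Vv$. Hence $|v|\le Cx_N^\alpha$ in smaller half-balls.

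Interior estimates then give $|\nabla v|\le Cx_N^{\alpha-1}$. As $\alpha>1$, the argument can be repeated for the tangential derivatives of $v$. So $\varphi=v/x_N^\alpha$ has bounded tangential derivatives of every order.

Now $(x_N^{2\alpha}\varphi_N)_N=-x_N^{2\alpha}\Delta_{x'}\varphi$. Since $\varphi$ is bounded, integration gives $|\varphi_N|\le Cx_N$. Taylor's formula for $\varphi(\cdot,0)$ finishes the proof. ∎

**Lemma 3.2.** *Let $z=y_{\bar x,s}-P$ and $\mu=c(\bar x)-c(0)$. If $\|z\|$, $|\mu|$ and $s$ are small, there is a Jacobi field $v$ with*
$$|z-v|\le C\big(\|z\|^{1+1/\beta}+|\mu|+s\big)\quad\text{in }B_{1/2}.$$

*Proof.* Let $\varepsilon=\max\{\|z\|,(|\mu|+s)^{\beta/(\beta+1)}\}$ and $\delta=C_1\varepsilon^{1/\beta}$. For large $C_1$, Lemma 2.1(b) gives $z=0$ in $B_{3/4}\cap\{x_N\le-\delta\}$. By (8),
$$\Delta z=(P+z)^q-P^q+\tilde E,\qquad\|\tilde E\|_{L^N(B_{3/4})}\le C\varepsilon\delta .$$
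The difference of powers has the sign of $z$. Comparing $\pm z$ with a harmonic function in $B_{3/4}\cap\{x_N>-\delta\}$ and using ABP, we get
$$|z|\le C\varepsilon\big((x_N)_++\delta\big)\quad\text{in }\overline{B_{1/2}} .$$

Let $v$ be the Jacobi field with values $z\min(1,x_N/\delta)$ on the upper half of $\partial B_{1/2}$. The barriers $\pm C\varepsilon x_N$ give its existence, together with the bound $|v|\le C\varepsilon (x_N)_+$. Thus $|z-v|\le C\varepsilon\delta$ for $x_N\le\delta$.

In $B_{1/2}\cap\{x_N>\delta\}$ we have
$$|(\Delta-V)(z-v)|\le CP^{q-2}z^2+|\tilde E|\le C\varepsilon^2x_N^{-\beta}+|\tilde E|\le C\varepsilon\delta V+|\tilde E| .$$
A second application of ABP gives $|z-v|\le C\varepsilon\delta$ there. ∎

In the rest of this section $c(0)<c_*$, so that $0<\sigma<1$. We call *profile with coefficient $a$* an entire solution of (7), with $c=c(0)$, such that
$$Y=P+a(x_N)_+^\alpha+O(|x|^{\alpha'})\quad\text{at infinity, for some }\alpha'<\alpha .$$

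**Lemma 3.3.** *For each $a\in\mathbb R$ there is at most one profile $Y_a$. It depends only on $x_N$, and*
$$N(Y_a)=\{x_N\le-\kappa a_+^m\}$$
*with $\kappa>0$ independent of $a$. If $a<0$, the blow-up of $Y_a$ at $0$ is $P_-$.*

*Proof.* We first prove a uniqueness statement. Let $Y_1,Y_2$ be entire solutions, both equal to $P+o(|x|^\beta)$ at infinity. Suppose $Y_1-Y_2=o(|x|^{\alpha'})$ with $1<\alpha'<\alpha$. We claim that $Y_1=Y_2$.

Fix a small $\delta>0$ and write $\langle x\rangle=(R^2+|x|^2)^{1/2}$. By Lemma 2.1(b), $Y_1$ vanishes where $|x|$ is large and $x_N\le-\delta|x|/2$. Hence, for large $R$,
$$Y_1\le K_+(x_N+\delta\langle x\rangle)_+^\beta\quad\text{in }\mathbb R^N .$$
Put $\ell=x_N+2\delta\langle x\rangle$. In $\{Y_1>Y_2\}$ we have $\ell\ge\delta\langle x\rangle$. By concavity, in this set,
$$\Delta(Y_1-Y_2)\ge qY_1^{q-1}(Y_1-Y_2)\ge\alpha(\alpha-1)\ell^{-2}(Y_1-Y_2).$$
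On the other hand,
$$\Delta\ell^{\alpha'}\le\big(\alpha'(\alpha'-1)+C\delta\big)\ell^{\alpha'-2}\le\alpha(\alpha-1)\ell^{\alpha'-2}.$$
The maximum principle gives $Y_1-Y_2\le\varepsilon\ell^{\alpha'}$ in that set for every $\varepsilon>0$. By symmetry, the claim follows.

So profiles are unique. A tangential translate of $Y_a$ differs from it by $O(|x|^{\beta-1})$, and $\beta-1<\alpha$. Thus $Y_a=Y_a(x_N)$.

This function vanishes near $-\infty$, is convex on $(-\infty,0)$, and is positive on $(0,\infty)$. Its null set is therefore $(-\infty,-h(a)]$ with $h(a)\ge0$. The functions $(Y_a-P)_\pm$ are convex and vanish near $-\infty$. Hence $Y_a\ge P$ if $a>0$, and $Y_a\le P$ if $a<0$. Also $Y_0=P$.

Suppose $a\ne0$ and $h(a)=0$. By Theorem 1.1, the blow-up at $0$ is $P$ or $P_-$. If it were $P$, then $\mathcal E$ would have the same limit at scales $0$ and $\infty$. By (9), $Y_a$ would be homogeneous, which is false. So the blow-up is $P_-$. This settles the case $a<0$, and shows that $h(a)>0$ for $a>0$.

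Finally, $\lambda^\beta Y_a(\cdot/\lambda)=Y_{\lambda^\sigma a}$, which gives $h(a)=\kappa a_+^m$. ∎

*Proof of Theorem 1.2.* Fix a center $\bar x\in\Gamma$ and scales $s_j=\rho^js_0$. Set $z_j=y_{\bar x,s_j}-P$, so that $z_{j+1}=\rho^{-\beta}z_j(\rho\,\cdot)$.

Let $J_j=(A_j+\xi_j\cdot x')(x_N)_+^\alpha$ be a best approximation of $z_j$ in $L^\infty(B_1)$. With $\theta=\frac12\min(\sigma,1/\beta)$, put
$$w_j=\|z_j-J_j\|,\qquad\varepsilon_j=|A_j|+|\xi_j|+w_j,\qquad\eta_j=\varepsilon_j^{1+2\theta}+|\mu|+s_j .$$

When $\varepsilon_j$ is small, take $v$ from Lemma 3.2 and apply Lemma 3.1 to $v-J_j$. We get $w_{j+1}\le C_0\rho^{2-\sigma}w_j+C(\rho)\eta_j$, with $C_0$ independent of $\rho$. Fixing $\rho$ small, we obtain
$$w_{j+1}\le\rho w_j+C\eta_j,\qquad|A_{j+1}-\rho^{-\sigma}A_j|+|\xi_{j+1}-\rho^{1-\sigma}\xi_j|\le C(w_j+\eta_j).\tag{12}$$

*Step 1: expansion at the origin.* Take $\bar x=0$, so that $\mu=0$ and $\varepsilon_j\to0$. Let
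$$\chi=(1-\sigma)(1+\theta)<1,\qquad\lambda=\rho^{\chi/(1+2\theta)}\in(\rho^{1-\sigma},1),\qquad n_j=|\xi_j|+Mw_j+M^2s_j .$$
By (12), as $j\to\infty$,
$$n_{j+1}\le(\rho^{1-\sigma}+C/M)n_j+o(|A_j|+n_j),$$
$$|A_{j+1}|\ge\rho^{-\sigma}|A_j|-(C/M)n_j-o(|A_j|+n_j).$$

Fix $M$ large. If $|A_j|\ge n_j$ for some large $j$, this inequality persists and $|A_j|$ increases from then on. That contradicts $\varepsilon_j\to0$. So $|A_j|<n_j$ and $n_{j+1}\le\lambda n_j$ for large $j$, which gives $\eta_j\le Cs_j^\chi$.

Returning to (12), we find in turn that $w_j\le Cs_j^\chi$, that $|\xi_j-s_j^{1-\sigma}\xi|\le Cs_j^\chi$ for some $\xi\in\mathbb R^{N-1}$, and that $|A_j|\le\rho^\sigma|A_{j+1}|+Cs_j^\chi$. The last inequality yields $|A_j|\le Cs_j^\chi$. Therefore
$$y=P+(\xi\cdot x')(x_N)_+^\alpha+O(|x|^{\beta+\chi}),\qquad\beta+\chi>\alpha+1.\tag{13}$$

*Step 2: nearby centers.* Now take $\bar x=(x',0)$ with $r=|\bar x|>0$ small. Put
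$$s_0=r,\qquad a=\xi\cdot x'/r,\qquad t_j=rs_j^{-\sigma}.$$
The numbers $t_j$ increase geometrically from $t_0=r^{1-\sigma}$, and $|\mu|+s_j\le Cr\le Ct_j^{1+\theta}$. By (13), the estimates
$$w_j+|A_j-at_j|\le Ct_j^{1+\theta},\qquad|\xi_j|\le|\xi|t_0+Ct_j^{1+\theta}\tag{14}$$
hold for $j=0$.

Suppose that $\varepsilon_i\le(2|\xi|+1)t_i$ for all $i\le j$, with $t_j$ small. Then $\eta_i\le Ct_i^{1+\theta}$. Summing (12) gives (14) up to the index $j+1$, with $C$ independent of $j$. Hence $\varepsilon_{j+1}\le(2|\xi|+1)t_{j+1}$, provided $t_{j+1}$ is below a fixed constant.

By induction, (14) holds throughout this range. Since $m\sigma=1$, we conclude that for $R_0\le R\le r^{1-m}$,
$$\|y_{\bar x,Rr^m}-P-aR^{-\sigma}(x_N)_+^\alpha\|\le C\big(R^{-\sigma(1+\theta)}+r^{1-\sigma}\big).\tag{15}$$
In particular, along any sequence $\bar x\to0$ on which $a$ converges, $y_{\bar x,r^m}$ converges locally uniformly to the profile whose coefficient is $\lim a$.

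*Step 3: the free boundary.* Let $x\to0$ in $\mathcal F$, and put $\bar x=(x',0)$. By (10), $r\sim|x|$. By (11) and (15), $|x_N|\le Cr^m$.

Pass to a subsequence on which $x_N/r^m$ converges and $y_{\bar x,r^m}\to Y_a$. The limit of $x_N/r^m$ cannot lie in $S(Y_a)$, because $y(x)=0$. By Lemma 2.1(b), it cannot lie in the interior of $N(Y_a)$ either. So it equals $-\kappa a_+^m$. This proves (5) with $\zeta=\kappa^\sigma\xi$.

If $a<0$, some rescaling of $Y_a$, by a factor $\varrho>0$, lies below $K_*\phi$ in $B_1$. Far along the sequence, Lemma 2.1(d) then applies to $y_{\bar x,\varrho r^m}$. Thus $\mathcal F=\Gamma$ in $B_{\varrho r^m/8}(\bar x)$. Together with (5), this proves the last assertion. ∎

**Example 1.** We use the original coordinates. Let $L=\Delta$, $\Omega=B_3$, $y=0$ on $\partial\Omega$, and $d=1-|x|$. Fix $c\in(0,c_*)$. The state $y_0$ of the control $cd_+^\gamma$ satisfies
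$$y_0\le K_-d_+^\beta,\tag{16}$$
because the right side is a weak supersolution.

Let $\psi_0\not\equiv0$ be a smooth, nonnegative, radially nonincreasing function supported in $B_1$. Let $p$ be the north pole of $\Gamma=\partial B_1$, and take
$$u=cd_+^\gamma+M\varepsilon^\gamma\psi_0\big((x-(1-2\varepsilon)p)/\varepsilon\big).$$
For large $M$, the Dirichlet solution of $-\Delta Y+Y^q=M\psi_0$ in $B_3$ is positive on $\partial B_2$. Indeed, $Y/M$ tends to the Green potential of $\psi_0$. By scaling and comparison, $y(p)>0$ for all small $\varepsilon$.

As $\varepsilon\to0$, $y\to y_0$ uniformly. So for small $\varepsilon$, Lemma 2.1(b), (d) show that $y$ has compact support and vanishes on $\Gamma$ near $-p$.

Reflections in hyperplanes through the origin show that $y$ is axially symmetric and nonincreasing in the polar angle. Thus $\Gamma\cap S(y)$ is a proper spherical cap. By Theorem 1.1 and Remark 1, any point $x_0$ of its rim is of type 2.

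We claim that $\zeta\ne0$. Let $\psi$ be the derivative of $y$ along the rotation which moves $x_0$ towards $p$. In $B_1$, near $x_0$, we have $\psi\ge0$, $\psi\not\equiv0$ and $\Delta\psi=qy^{q-1}\psi$. Hence $\psi>0$ there.

Fix $\alpha''\in(\alpha,\beta+\chi-1)$ and put $\ell=-x_0\cdot(x-x_0)-\delta|x-x_0|$. In the cone $\{\ell>0\}$, near $x_0$,
$$qy^{q-1}\le(1+C\delta)\alpha(\alpha-1)\ell^{-2},\qquad\Delta\ell^{\alpha''}\ge\big(\alpha''(\alpha''-1)-C\delta\big)\ell^{\alpha''-2}.$$
For small $\delta$, comparison gives $\psi\ge C^{-1}\ell^{\alpha''}$ in this cone near $x_0$.

Consequently $y$ varies by at least $C^{-1}t^{\alpha''+1}$ along an arc of rotation of length $t$ through $(1-t)x_0$. The function $d$ is constant on this arc. If $\xi$ were zero, (13) would bound the variation by $Ct^{\beta+\chi}$, a contradiction. As $c$ varies, every $m\in(1,\infty)$ is obtained.

## 4. On the detachment at the critical value

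Now $c(0)=c_*$, so $P=K_*\phi$ and $\alpha=\beta$. The unstable mode of Section 3 becomes neutral, and the quadratic term decides the behavior.

For a center $\bar x\in\Gamma$ and $s=e^{-\tau}$, put $z=y_{\bar x,s}-P$, $\mu=c(\bar x)-c_*$, and
$$k(\tau)=\frac{\int_{\partial B_1}z\phi}{\int_{\partial B_1}\phi^2},\qquad w(\tau)=\|z-k\phi\| .$$
For $t\geq -K_*$ define
$$G(t)=K_*^q+qK_*^{q-1}t-(K_*+t)^q .$$
Then $0\le G(t)\le C\min(t^2,|t|)$, and $G(t)=Dt^2+O(|t|^3)$ with $D=\frac12q(1-q)K_*^{q-2}$.

Let $B_1^+=B_1\cap\{x_N>0\}$ and $I=\int_{B_1^+}x_N^{2\beta-2}$. The divergence theorem gives $\int_{\partial B_1}\phi^2=(2\beta-1)I$. Since $\partial_\tau z=\beta z-x\cdot\nabla z$, Green's formula and (8) yield
$$(2\beta-1)\dot k=\mu+\frac1I\int_{B_1^+}x_N^{2\beta-2}G(z/\phi)-\frac1I\int_{B_1^+}\phi E.\tag{17}$$

Let $\varepsilon_0>0$ be small and $r=|\bar x|$. Since $y_{0,s}\to P$, there is $\bar s>0$ such that $\|z\|<\varepsilon_0$ for $r\le s\le2\bar s$ and all $\bar x$ near $0$. Let $\tau_{\rm out}\le\infty$ be the first time after $\log(1/\bar s)$ at which $\|z\|=\varepsilon_0$. If $\bar x\neq0$, then $\tau_{\rm out}>\tau_{\rm in}:=\log(1/r)$.

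**Lemma 4.1.** *Let $\vartheta=1/\beta-1/\beta^2$. For $\log(1/\bar s)\le\tau\le\tau_{\rm out}$,*
$$w\le C\big(|k|^{1+1/\beta}+|\mu|\big)+C'e^{-2\tau/3},\tag{18}$$
$$|(2\beta-1)\dot k-\mu-Dk^2|\le C\big(|k|^{2+\vartheta}+|\mu|^{3/2}\big)+C'e^{-2\tau/3}.\tag{19}$$
*The constants are independent of $\bar x$, and $C$ is also independent of $\varepsilon_0$.*

*Proof.* Splitting the integral at $x_N=\varepsilon^{1/\beta}$ shows that
$$\int_{B_1^+}x_N^{2\beta-2}\min\big(\varepsilon^2/\phi^2,\varepsilon/\phi\big)\le C\varepsilon^{2-1/\beta}.\tag{20}$$

Take scales $s_j=\rho^js_0$ with $s_0\in[\rho\bar s,\bar s]$, and let $k_j,w_j,z_j$ be the corresponding values. Put $\eta_j=\|z_j\|^{1+1/\beta}+|\mu|+s_j$. Since $\beta>2$, (17) and (20) give $|k_{j+1}-k_j|\le C\eta_j$.

The quantity $w$ is comparable to the distance from $z$ to $\mathbb R\phi$. So Lemmas 3.1 and 3.2 give $w_{j+1}\le C_0\rho w_j+C(\rho)\eta_j$. Fix $\rho$ with $C_0\rho\le\rho^{3/4}$. We also have
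$$\eta_j\le C\big(|k_j|^{1+1/\beta}+|\mu|+\varepsilon_0^{1/\beta}w_j+s_j\big),$$
$$|k_j|^{1+1/\beta}\le|k_{j+1}|^{1+1/\beta}+C\varepsilon_0^{1/\beta}\eta_j .$$
Set $f_j=w_j-M(|k_j|^{1+1/\beta}+|\mu|)$. Choosing first $M$ large and then $\varepsilon_0$ small, we obtain $f_{j+1}\le\rho^{2/3}f_j+Cs_j$. Thus $f_j\le C's_j^{2/3}$, which is (18).

For small $k$,
$$|G(k+t)-G(k)|\le C\big(|kt|+\min(t^2,|t|)\big).$$
We use this with $t=z/\phi-k$, which satisfies $|t|\le w/\phi$. By (20), the middle term of (17) equals $G(k)+O(|k|w+w^{2-1/\beta})$. Now insert (18), and use
$$(1+1/\beta)(2-1/\beta)=2+\vartheta,\qquad|k\mu|\le|k|^3+|\mu|^{3/2}.$$
This gives (19). ∎

We fix $\varepsilon_0$ so small that $C|k|^\vartheta\le D/4$ in (19).

*Proof of Theorem 1.3.* *Step 1: the origin.* Let $k^0$ be the function $k$ for $\bar x=0$. It tends to $0$, and (19) gives
$$-C'e^{-2\tau/3}\le\dot k^0\le C(k^0)^2+C'e^{-2\tau/3}.$$
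Integrating the first inequality up to $\infty$ yields $k^0\le O(e^{-2\tau/3})$.

Suppose $k^0<-6C'e^{-2\tau/3}$ at some large time. While this holds, $\dot k^0\le|k^0|/3$, so $|k^0|e^{\tau/3}$ is nondecreasing and the inequality persists. Hence, for large $\tau$, one of the following holds:
$$\text{(I)}\quad k^0\le-C^{-1}e^{-\tau/3},\qquad\qquad\text{(II)}\quad k^0=O(e^{-2\tau/3}).$$

*Step 2: the exit time.* Let $\bar x\to0$. Recall that $\phi$ is invariant under tangential translations and that $T_{\bar x}=I+O(r)$. Applying (18) at the origin with $s=4r$, we get
$$k(\tau_{\rm in})=(1+o(1))\,k^0(\tau_{\rm in}-\log4)+O(r^{2/3}).$$
So $k(\tau_{\rm in})\to0$. Moreover $k(\tau_{\rm in})/\sqrt r$ tends to $-\infty$ in case (I), and to $0$ in case (II).

The exponential error in (19) has integral $O(r^{2/3})$ over $\tau\geq\tau_{\rm in}$. Subtracting its primitive from $k$ gives a function $\tilde k=k+O(r^{2/3})$. Since $|\mu|\le Cr$, on $[\tau_{\rm in},\tau_{\rm out}]$ it satisfies
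$$|(2\beta-1)\dot{\tilde k}-\mu-D\tilde k^2|\le C|\tilde k|^{2+\vartheta}+o(1)(r+\tilde k^2).\tag{21}$$

In particular, $\tilde k$ increases whenever $|\tilde k|\ge C\sqrt r$, so $\tilde k\ge-o(1)$. If $\tau_{\rm out}<\infty$, (18) then gives $k(\tau_{\rm out})\ge\varepsilon_0/2$. Since $\dot{\tilde k}\le C(r+\tilde k^2)$ and $\tilde k(\tau_{\rm in})\le o(\sqrt r)$, in every case
$$\tau_{\rm out}\ge C^{-1}r^{-1/2}.\tag{22}$$

Assume now that $\mu\ge\delta r$. Then $\dot{\tilde k}\ge C^{-1}\mu$, so $\tau_{\rm out}$ is finite, and
$$\tau_{\rm out}-\tau_{\rm in}=(2\beta-1)\int_{\tilde k(\tau_{\rm in})}^{\tilde k(\tau_{\rm out})}\frac{1+O(|t|^\vartheta)+o(1)}{\mu+Dt^2}\,dt .$$
Substitute $t=\sqrt{\mu/D}\,t'$. The interval of integration tends to $\mathbb R$ in case (I), and to $(0,\infty)$ in case (II). Also $\sqrt\mu\,\tau_{\rm in}\to0$ and $Dc_*=2(\beta-1)^2/q$. By dominated convergence, in case (I),
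$$\sqrt{\mu/c_*}\;\tau_{\rm out}\longrightarrow\frac{(2\beta-1)\pi}{\sqrt{Dc_*}}=\Lambda_q.\tag{23}$$
In case (II) the limit is $\Lambda_q/2$.

*Step 3: the free boundary.* Let $x\to0$ in $\mathcal F$ and put $\bar x=(x',0)$. By (10) and (11), $|x_N|\le e^{-\tau_{\rm out}}$. With (22), this proves the first assertion.

If $c(x)-c_*\ge\delta|x|$, then $\mu\sim c(x)-c_*$ by (10), and (23) applies. It remains to show that $|x_N|\ge C^{-1}e^{-\tau_{\rm out}}$.

Otherwise, along a sequence, the rescalings at $\bar x$ with $s=e^{-\tau_{\rm out}}$ converge to an entire solution $Y$ of (7) with $c=c_*$ and $Y(0)=0$. The function $k$ associated with $Y$ is at least $\varepsilon_0/2$ at $\tau=0$. By (17), with $\mu=0$ and $E=0$, it is nondecreasing. But Proposition 2.2 shows that every blow-up of $Y$ equals $P$ in $\{x_N>0\}$, so $k\to0$. This contradiction proves (6). ∎

**Example 2.** Take $L$, $\Omega$ and $d$ as in Example 1. Let $x_0\in\partial B_1$, and let $e$ be a tangent vector at $x_0$ with $0<|e|\le c_*/4$. Choose a smooth cutoff $0\le\psi_1\le1$, supported in $B_1$ and equal to $1$ near the origin. Set $u=gd_+^\gamma$, with
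$$g=\min\big\{c_*+e\cdot(x-x_0),\ c_*/2+c_*\psi_1((x-x_0)/\varepsilon)\big\}.$$

Put $\ell=d+|x-x_0|^2$ and $\psi=K_*\ell_+^\beta-\ell_+^{\beta+1/3}$. Where $\ell>0$,
$$-\Delta\psi+\psi^q=\ell^\gamma\Big(c_*+\big(\tfrac{2\beta}3-\tfrac29\big)\ell^{1/3}+O(\ell^{2/3}+|x-x_0|)\Big).$$
In $S(u)$ we have $|x-x_0|\le\ell^{1/2}$. So $\psi$ is a supersolution in a small ball $B_\varrho(x_0)$ which does not depend on $\varepsilon$.

As $\varepsilon\to0$, $y$ converges uniformly to the state of $(c_*/2)d_+^\gamma$, which satisfies (16) with $K_-<K_*$. As in the proof of Lemma 2.1(d), taking $\varrho$ small and then $\varepsilon$ small gives $y\le\psi$ on $\partial B_\varrho(x_0)$, and hence inside.

Therefore $x_0$ is of type 2 with $c(x_0)=c_*$. The term $-\ell_+^{\beta+1/3}$ forces case (I). Thus (6) holds with $\Lambda=\Lambda_q$ in every cone $\{e\cdot(x-x_0)\ge\delta|x-x_0|\}$.
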